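# Tight Bounds for Prior-Free Calibrated Click-Through Auctions with I.I.D. Regular and MHR Values

Claude

*Autonomous unpublished manuscript*

## Abstract

In a calibrated click-through auction, the seller ranks bidders by bid times a prediction of the click-through rate (CTR), and may design the predictions as long as they are calibrated. Chen, Li, Xu and Zuo (ICALP 2024) gave a *prior-free* design, which uses the CTR distribution but not the value distribution. It covers two symmetric bidders with monotone hazard rate (MHR) values, and its guarantee degrades as the value density fluctuates. We determine how far prior-free guarantees extend when values are i.i.d.

Our main result gives matching lower and upper bounds for $n$ bidders with an arbitrary joint distribution of CTRs in $[1/H,1]$. Compared with the best calibrated scheme that knows the value distribution, the best prior-free scheme loses a worst-case factor of $\Theta(\min\{\log H,\log\log n\})$ for MHR values and $\Theta(\min\{\log H,\log n+\log\log H\})$ for regular values. Our second result concerns symmetric CTR distributions. There, averaging the two highest CTRs earns a quarter of the optimal revenue for any number of bidders and any regular distribution. Without regularity, even two symmetric bidders can force a loss of $\Omega(\log H)$.

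## 1 Introduction

An advertising platform usually knows more than its advertisers about the chance that an ad will be clicked. In a click-through auction this knowledge enters through CTR predictions, which determine both the winner and her price per click. Bergemann et al. [2] asked how the platform should choose these predictions if each must equal the expected CTR conditional on itself. They assumed that the bidders' values are known.

The work closest to ours is by Chen et al. [4], who introduced random private values. They gave an FPTAS for a constant number of bidders with known value distributions. They also gave a scheme that does not need the value distribution at all. For two bidders with exchangeable CTRs and i.i.d. MHR values on $[0,c]$, it earns a $0.995(\underline f/\overline f)^2$ fraction of the optimum, where $\underline f$ and $\overline f$ are the minimum and maximum of the density. They left open the design of a simple scheme for more than two symmetric bidders.

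Their guarantee is excellent for nearly uniform values, but it is zero whenever the density vanishes somewhere. One may hope for a universal constant instead. With i.i.d. regular values, the seller can use one bidder's bid as a price for another, and this idea gives constant guarantees in classical auctions [3, 5].

Calibration obstructs this idea. A bidder whose CTR is always low can never receive a high prediction, so her bid may be too weak to serve as a price. The seller must then rely on the highest of many weak bids, or on the tail of a single one. Both depend on features of the value distribution that the seller does not know. We show that this causes an unbounded loss, and we find its exact order.

### 1.1 Results

Values are i.i.d. throughout. The *prior-free gap* is the smallest factor within which a single calibrated scheme approximates the optimal calibrated scheme for every value distribution in a given class. Its worst-case value, for CTRs in $[1/H,1]$ and $n,H\ge4$, is as follows.

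| CTR distribution | MHR values | Regular values |
|---|---|---|
| symmetric, any number of bidders | at most $4$ | at most $4$ |
| arbitrary, two bidders | $\Theta(1)$ | $\Theta(\log\log H)$ |
| arbitrary, up to $n$ bidders | $\Theta(\min\{\log H,\log\log n\})$ | $\Theta(\min\{\log H,\log n+\log\log H\})$ |

Theorem 3.1 gives the lower bounds. The dependence on $n$ appears already with two CTR vectors and continuous value densities of bounded support.

Theorem 4.1 gives the matching upper bounds and is the more technical part. Its main step is a tail bound that holds for all calibrated schemes (Lemma 4.5). The theorem is an existence statement, and we make no claim about running time.

Theorem 5.1 gives the first row. Its scheme is deterministic and only averages two numbers, which answers the question of [4] about more than two symmetric bidders. For two bidders the guarantee is $1/2$. This is weaker than [4] for nearly uniform densities and stronger once $\underline f/\overline f\le0.7$. Proposition 5.2 shows that regularity cannot be dropped.

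### 1.2 Additional Related Works

Du et al. [6] study calibrated signals in second-price auctions with known values per click. Persuasion of a receiver with unknown utility or unknown rationality is studied in [1, 7].

What [4] and we call prior-free is often called prior-independent [5]. We borrow two ideas from that literature. Lemma 2.2 follows the duplicate-bidder arguments of Hartline and Roughgarden [10]; see also [8]. Randomizing over geometrically spaced prices is a standard device, used for example by Guruganesh et al. [9] for non-identical bidders. In our setting the bidders' values are identically distributed, and the difficulty is that every change of price must be paid for under the calibration constraint.

## 2 Preliminaries

**Calibrated Click-Through Auction.** There are $n\ge2$ bidders. The seller observes a CTR vector $r\in[1/H,1]^n$, where $H\ge2$. It is drawn from a known, finitely supported distribution $\lambda$, the *environment*. The environment is *symmetric* if $\lambda$ is invariant under permuting the bidders.

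A scheme $\pi$ maps $r$ to a random signal vector $s$. It is *calibrated* if $\mathbb E[r_j\mid s_j]=s_j$ for every $j$. Calibration implies that $s_j$ lies between the extreme values of $r_j$, and that

$$\mathbb E[r_j/s_j]=1,\qquad \mathbb E\,g(s_j)\le\mathbb E\,g(r_j)\ \text{ for convex }g. \tag{1}$$

Mixtures of calibrated schemes are calibrated. We call the signal $s_j=r_j$ *truthful*.

Values $v_1,\dots,v_n\ge0$ are drawn i.i.d. from $F$, independently of $(r,s)$, and bidders bid their values. The bidder $i$ with the highest score $s_iv_i$ wins and pays $\max_{j\ne i}s_jv_j/s_i$ with probability $r_i$. Let $R(r,s)$ be the expected revenue given $(r,s)$. Let $\mathrm{Rev}_F(\pi)=\mathbb E\,R(r,s)$, and let $\mathrm{OPT}_F$ be its supremum over calibrated schemes.

Write $\bar F=1-F$ and $\psi(p)=p\bar F(p)$. Bidder 1 faces the price

$$P(s)=\max_{j>1}s_jv_j/s_1,$$

so her expected payment is $r_1\mathbb E_v\,\psi(P(s))$. Logarithms are to base 2 unless written $\ln$.

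**Definition 2.1.** The *prior-free gap* of $\lambda$ for a class $\mathcal F$ of value distributions is
$$\inf_{\pi}\ \sup_{F\in\mathcal F}\ \mathrm{OPT}_F/\mathrm{Rev}_F(\pi),$$
where $\pi$ ranges over calibrated schemes. We write $\rho_{\rm MHR}(n,H)$ and $\rho_{\rm reg}(n,H)$ for its supremum, for the two classes below, over environments with at most $n$ bidders and CTRs in $[1/H,1]$.

**Value Distributions.** Every $F$ has a density and a finite mean. Regular and MHR distributions are supported on an interval, with positive density in its interior. Let $V(q)=F^{-1}(1-q)$. Then $F$ is *regular* if $qV(q)$ is concave. It is *MHR* if its hazard rate is nondecreasing, or equivalently if $z\mapsto V(e^{-z})$ is concave. MHR implies regular.

We use two classical facts about a regular $F$. Let $\varphi(v)=v-\bar F(v)/f(v)$ and $R^*=\sup_p\psi(p)=\mathbb E\,\varphi^+(v)$.

- (Myerson [11]) $\psi(p)\le\mathbb E[\varphi(v)\mathbf 1\{v>p\}]$, with equality unless $p$ lies below the support. Hence, whatever the signals, the bidders in a set $I$ pay at most $\mathbb E\max_{j\in I}r_j\varphi^+(v_j)$ in total. When $I$ contains all bidders, this is the revenue $\mathrm{Mye}(r)$ of the optimal auction.
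- (Bulow and Klemperer [3]) $\mathbb E\min(v_1,v_2)\ge R^*$.

Let $S(s)=R(s,s)$ be the expected second-highest score. Full revelation earns $\mathrm{Full}=\mathbb E\,S(r)$. The following lemma is proved in Appendix A.

**Lemma 2.2.** If $F$ is regular and the two largest entries of $s$ both equal $m$, then $mR^*\le S(s)$ and $\mathrm{Mye}(s)\le3S(s)$.

## 3 Lower Bounds in General Environments

**Theorem 3.1.** For all $n,H\ge2$,
$$\rho_{\rm MHR}(n,H)=\Omega\big(1+\min\{\log H,\log\log n\}\big),\qquad \rho_{\rm reg}(n,H)=\Omega\big(\min\{\log H,\log n+\log\log H\}\big).$$

The theorem follows from two examples. In each we choose $K$ value distributions and show that the approximation ratios of any one scheme, summed over them, are bounded by a constant.

**Proposition 3.2.** Let $K\ge2$ be an integer and $A=2^K$. There is an environment with $k+1$ bidders, two CTR vectors and $H=A^5$ whose prior-free gap is at least $K/832$. This holds for MHR values if $k\ge2^{A^3}$, and for regular values if $k\ge A^6$.

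**Proposition 3.3.** For each integer $K\ge1$ there is a two-bidder environment with $\log\log H=4K+2$ whose prior-free gap for regular values is at least $K/104$.

**Proof of Theorem 3.1.** The gap is always at least 1. Apply each proposition with the largest $K$ that $n$ and $H$ allow, if there is one. For regular values this gives $\Omega(\min\{\log H,\log n\})$ and $\Omega(\log\log H)$. The larger of these has the claimed order. □

### 3.1 One Strong Bidder and Many Weak Ones

In the first example only the maximum of many weak bids can give bidder 1 a useful price, and the seller does not know the scale of this maximum.

**Proof of Proposition 3.2.** Let $\varepsilon=A^{-2}$ and $t=A^{-3}$. With probability $\varepsilon$ the state is *active* and $r=(1,t,\dots,t)$. Otherwise it is *idle* and all CTRs equal $A^{-5}$. Thus $\mathbb E\,r_1\le2\varepsilon$.

**Step 1: The distributions.** For the $K$ values $\alpha\in\{2A,4A,\dots,A^2\}$, let
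$$V_\alpha(q)=1-q+\alpha\,\xi(q),\qquad \xi(q)=\begin{cases}1-q^{1/\log k}&\text{(MHR case)},\\[2pt] (1-q)/(1+kq)&\text{(regular case)}.\end{cases}$$
In the first case $V_\alpha(e^{-z})$ is concave. In the second, $q\xi(q)$ is an affine function minus $(k+1)/(k^2(1+kq))$, so $qV_\alpha(q)$ is concave.

In both cases $\xi$ decreases from 1 to 0, and $\xi(1/k)\ge1/4$. Moreover $\int_0^1\xi\le A^{-3}$, since the integral equals $1/(1+\log k)$ in the first case and is at most $\ln(1+k)/k\le k^{-1/2}$ in the second. We couple the distributions by setting $v_j=V_\alpha(q_j)$ with independent uniform $q_j$.

**Step 2: A seller who knows $\alpha$.** Give bidders $j>1$ truthful signals. Since $\mathbb E\,r_1\le4\alpha t\le1$, the seller can pool the active state with part of the idle state so that bidder 1 receives the calibrated signal $4\alpha t$.

In the active state her price is $\max_{j>1}v_j/(4\alpha)\le1/2$, which she accepts with probability at least $1/2$. The price is at least $1/16$ if $q_j\le1/k$ for some $j>1$, and this has probability at least $1/2$. So $\mathrm{OPT}_\alpha\ge\varepsilon/64$.

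**Step 3: Any fixed scheme.** Calibration forces $s_j\le t$ for $j>1$. Put $Y=\max_{j>1}s_j\xi(q_j)/s_1$, which does not depend on $\alpha$. Bidder 1's price satisfies
$$\alpha Y\le P_\alpha\le t/s_1+\alpha Y.$$
For $p>2$, the event $v>p$ implies $\alpha\xi>p/2$. Markov's inequality then gives $\psi_\alpha(p)\le2\alpha A^{-3}\le2/A$. For $p\le2$ we use $\psi_\alpha(p)\le p$. Therefore
$$\sum_\alpha\psi_\alpha(P_\alpha)\le\frac{Kt}{s_1}+\sum_\alpha\alpha Y\,\mathbf 1\{\alpha Y\le2\}+\frac{2K}A\le\frac{Kt}{s_1}+5.$$
By (1), bidder 1's payments summed over $\alpha$ are at most $Kt+10\varepsilon\le11\varepsilon$.

Any other winner pays at most $2A^2$ per click, and $\mathbb E\max_{j>1}r_j\le2A^{-5}$. These payments sum to at most $4KA^{-3}\le2\varepsilon$. Hence the revenue for some $\alpha$ is at most $13\varepsilon/K\le(832/K)\,\mathrm{OPT}_\alpha$. □

### 3.2 Two Bidders with Heavy Tails

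In the second example, the identity $\mathbb E[r_1/s_1]=1$ acts as a budget. The state in which it is best spent depends on the length of the tail of $F$.

**Proof of Proposition 3.3.** Let $T_m=2^{4^m}$, $\tau=T_{2K}^{-2}$ and $I=\{K+1,\dots,2K\}$. State $m\in I$ has probability $z_m=\tau T_m$ and CTR vector $(1,t_m)$, where $t_m=\tau2^{-m}$. The remaining probability, which exceeds $2/3$, is on the idle state $(\tau^2,\tau^2)$. So $H=\tau^{-2}$.

**Step 1: The distributions.** For $m\in I$ let $V_m(q)=T_m(1-q)/(1+T_mq)$, which is regular as above. Then $\bar F_m(p)=(1-p/T_m)/(1+p)$ on $[0,T_m]$. Consequently $\psi_m(p)\le\min(1,p)$ and $\mathbb E\min(y,v)\le\ln(1+y)$. The mean is
$$\mu_m=(1+1/T_m)\ln(1+T_m)-1\in[4^m/2,\,4^m].$$

**Step 2: A seller who knows $m$.** Send bidder 1 the signal $2z_m$ in state $m$ and on idle mass $z_m(1-2z_m)/(2z_m-\tau^2)\le2/3$. All other signals are truthful. This scheme is calibrated.

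In state $m$ her price is $t_mv_2/(2z_m)\le1/8$, which she accepts with probability at least $1/2$. So $\mathrm{OPT}_m\ge t_m\mu_m/4\ge\tau2^m/8$.

**Step 3: Any fixed scheme.** Bidder 2 pays at most $\mathbb E\,r_2\le\tau$. Given $s_1$, let $\ell$ be the largest index in $I$ with $z_\ell\le s_1$, and let $\ell=K+1$ if there is none. Then $s_1\le\tau T_{\ell+1}$, so $\ln(1+s_1/t_\ell)\le4^{\ell+1}$. Under $F_m$, bidder 1 pays at most
$$\frac{r_1}{s_1}\,\mathbb E_v\min(s_1,s_2v)\le\frac{r_1}{s_1}\,t_\ell\min(4^{\ell+1},4^m)+\frac{r_1}{s_1}\,(s_2-t_\ell)^+\,4^m. \tag{2}$$

The last term vanishes when $\ell=K+1$. For larger $\ell$ we have $r_1/s_1\le1/z_\ell$. For each fixed such $\ell$, (1) gives $\mathbb E(s_2-t_\ell)^+\le\mathbb E(r_2-t_\ell)^+\le\tau z_{\ell-1}$. The last term of (2) therefore has expectation at most $\tau K16^KT_{K+1}^{-3}\le\tau$.

The first term on the right of (2), divided by $\tau2^m$, is at most $4\cdot2^{-|\ell-m|}r_1/s_1$. Its sum over $m$ is at most $12r_1/s_1$. By (1),
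$$\sum_{m\in I}\frac{\mathrm{Rev}_{F_m}(\pi)}{\tau2^m}\le12+\sum_{m\in I}2^{1-m}\le13.$$
So some $m$ has $\mathrm{Rev}_{F_m}(\pi)\le(104/K)\,\mathrm{OPT}_m$. □

## 4 Matching Upper Bounds in General Environments

**Theorem 4.1.** For all $n,H\ge2$,
$$\rho_{\rm MHR}(n,H)=O\big(1+\min\{\log H,\log\log n\}\big),\qquad \rho_{\rm reg}(n,H)=O\big(\min\{\log H,\log n+\log\log H\}\big).$$

The proof first reduces the problem to the payments of one bidder. It then treats separately the signal vectors in which some other bidder's signal is comparable to hers and those in which none is. Every scheme below depends only on $\lambda$, $H$ and the class of distributions. We write $\lesssim$ for inequality up to an absolute constant.

For the analysis, scale values so that $F$ has median 1. Let $\Delta=n$ for the regular class and $\Delta=\log(2n)$ for the MHR class. We use three facts.

- **(F1)** $\psi(p')\le2\psi(p)$ for $1\le p\le p'$, and $\frac p2\mathbf 1\{p\le1\}\le\psi(p)\le\min(1,p)$.
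- **(F2)** $n\bar F(p)\le\Delta/p$ for $p\ge\Delta$.
- **(F3)** Suppose independent events have probabilities summing to $\Sigma$, and their union has probability $u$. If $\Sigma\le1$ or $u\le1/2$, then $\Sigma\le2u$.

For (F1), concavity gives $qV(q)\ge\frac{1-q}{1-q'}\,q'V(q')$ for $q'\le q\le1/2$, and $\psi(1)=1/2$. For (F2), use $\psi\le1$ in the regular case, and $\bar F(p)\le2^{-p}$ for $p\ge1$ in the MHR case. Fact (F3) follows from $u\ge1-e^{-\Sigma}$.

### 4.1 Reduction to a Single Bidder

It is convenient to choose the revenue-earning signals first and restore calibration afterwards.

A *plan* is a finite measure $\nu$ on pairs $(r,s)$, and its revenue is $\int R\,d\nu$. It has *load* $a$ if its $r$-marginal is at most $a\lambda$. It has *cost* $b$ if each bidder $j$ has a *repair* measure on pairs $(r_j,s_j)$ with two properties:

- its $r_j$-marginal is at most $b$ times the law of $r_j$;
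- adding it to the $(r_j,s_j)$-marginal of $\nu$ gives a calibrated measure.

**Lemma 4.2.** A plan with load $a$ and cost $b$ yields a calibrated scheme that earns at least a $1/(a+b)$ fraction of the plan's revenue, for every $F$.

**Proof.** Add truthful pairs to the plan and to the repairs until the marginal bounds are equalities. Given $r$, with probability $a/(a+b)$ draw $s$ from the plan. Otherwise draw each $s_j$ from bidder $j$'s repair conditioned on $r_j$. □

Let $X(r)=\max_jr_j$, and fix a bidder $i(r)$ attaining the maximum. Put $W_i=\mathbb E[X\,\mathbf 1\{i(r)=i\}]$ and $W=\sum_iW_i$. Relabel the bidders so that $W_1$ is largest. We call bidder 1 the *leader* and the others *rivals*.

**Lemma 4.3.** Some calibrated scheme $\pi_{\rm pair}$ earns at least $(W-W_1)/32$ for every regular $F$ with median 1.

The proof, in Appendix B.1, lets the top bidder of one state set the price in another.

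Define
$$N(s)=\mathbb E_v\min(1,P(s)),\qquad x(s)=\max_{j>1}s_j/s_1,$$
and note that $N(s)\ge\min(1,x(s))/2$. Every calibrated scheme satisfies

$$\mathrm{Rev}_F(\pi)\le3\,\mathrm{Full}+(W-W_1)+\mathbb E_\pi[r_1N(s)]. \tag{3}$$

To see this, let $r'$ be $r$ with its largest entry lowered to the second largest. By Lemma 2.2, the bidders other than $i(r)$ pay at most $\mathrm{Mye}(r')\le3S(r')\le3S(r)$. By (F1), bidder $i(r)$ pays at most $X(r)$, and the leader pays at most $r_1N(s)$.

Let $D=\min(H,8\Delta)$ and $L=1+\lceil\log D\rceil$. Call $s$ *contested* if $x(s)\ge1/D$. If $H\le8\Delta$, every signal vector is contested.

When $s$ is uncontested, the leader's price is rarely too high, and her payment is described up to constants by a few features of $s$. Optimizing each feature separately gives the next lemma, proved in Appendix B.2.

**Lemma 4.4.** Suppose $H>8\Delta$. There are calibrated schemes $\pi_1,\dots,\pi_\kappa$ such that, for every $F$ in the class and every calibrated $\pi$,
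$$\mathbb E_\pi[r_1N(s);\,s\text{ uncontested}]\lesssim\sum_{b=1}^\kappa\mathrm{Rev}_F(\pi_b).$$
Here $\kappa=O(\log\Delta)$ for the MHR class and $\kappa=O(\log n+\log\log H)$ for the regular class.

### 4.2 The Key Step: A Tail Bound for All Calibrated Schemes

The *click mass* of an event $\mathcal E$ is $\mathbb E[r_1\mathbf 1_{\mathcal E}]$. The *top-$z$ event* of $r_j$ is the event of probability $z$ on which $r_j$ is largest. We break ties with an auxiliary uniform variable, so these events are nested.

Given $w\in(0,\mathbb E\,r_1]$, we define a low signal $\sigma$ for the leader and a random vector $t$ of high signals for the rivals. They describe, up to constants, what calibration allows on click mass $w$.

1. Let $z$ be such that the top-$z$ event of $r_1$ has click mass $w$.
2. Let $\sigma>1/H$ solve $\mathbb E(\sigma-r_1)^+=w$.
3. Let $c\in(0,1)$ solve $\sum_{j>1}\mathbb E(r_j-c)^+=cz$. Draw a rival $J$ with $\Pr(J=j)=\mathbb E(r_j-c)^+/(cz)$.
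4. Independently for each rival, draw $\tilde r_j$ from the law of $r_j$ conditioned on its top-$z$ event. Set $t_j=\max(c\,\mathbf 1\{J=j\},\ \tilde r_j/2)$.

None of this depends on $F$. The associated value, which does depend on $F$, is
$$\theta(w)=\mathbb E_{t,v}\min\big(1,\max_{j>1}t_jv_j/\sigma\big).$$

**Lemma 4.5.** For every regular $F$ with median 1 and every calibrated scheme, the event $\{N(s)>64\,\theta(w)\}$ has click mass at most $2w$.

**Proof.** Let $M=\max_{j>1}s_jv_j$ and $d=\sigma\theta(w)$. The event is contained in $\{s_1\le\sigma/2\}\cup\mathcal E$, where
$$\mathcal E=\{\mathbb E_v\min(\sigma,M)>32d\}.$$
By calibration, the click mass of $\{s_1\le\sigma/2\}$ is
$$\mathbb E[s_1;\,s_1\le\sigma/2]\le\mathbb E(\sigma-s_1)^+\le\mathbb E(\sigma-r_1)^+=w.$$
An event of probability less than $z$ has click mass at most $w$. So suppose $\Pr(\mathcal E)\ge z$. We derive the contradiction $\mathbb E[\min(\sigma,M)\mid\mathcal E]\le32d$.

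Put $y=8d$. We may assume $y<\sigma$, since otherwise the bound is immediate. We have $d\ge\mathbb E\min(\sigma,cv)\ge\min(\sigma,c)/2$, and hence $4c\le y$. Define
$$h(u)=\mathbb E\big(\min(\sigma,uv)-y\big)^+=u\int_y^\sigma\psi(p/u)\,\frac{dp}p .$$
Then $\mathbb E_v\min(\sigma,M)\le y+\sum_{j>1}h(s_j)$.

**Step 1: A convex upper bound on $h$.** By (F1), $h(u')/u'\le2h(u)/u$ whenever $u'\le u\le y$. For $u\ge c$ we have $h(u)/u\le\mathbb E\min(\sigma/c,v)\le d/c$. Together these give $h(u)/u\le2d/c$ for all $u>0$. Let
$$g(u)=\int_0^{2u}\ \sup_{0<u'\le a}\frac{h(u')}{u'}\ da .$$
This function is convex and nondecreasing, and $g\ge h$. It is at most $2h(2u)$ for $u\le2c$, and at most $4du/c$ for all $u$. Hence
$$g(u)\le2h(2u)+8d\,(u-c)^+/c. \tag{4}$$

**Step 2: Using calibration.** Let $a$ be the smallest value taken by $g(\tilde r_j)$. Since $(g-a)^+$ is convex, (1) gives
$$\mathbb E[g(s_j)\mid\mathcal E]\le a+\frac{\mathbb E(g(s_j)-a)^+}z\le a+\frac{\mathbb E(g(r_j)-a)^+}z=\mathbb E\,g(\tilde r_j).$$

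**Step 3: Summing over rivals.** By the choice of $c$, we have $\sum_{j>1}\mathbb E(\tilde r_j-c)^+\le c$.

Let $M'=\max_{j>1}2\tilde r_jv_j$. Since $2\tilde r_j\le4t_j$, we have $\mathbb E\min(\sigma,M')\le4d$. Thus $\Pr(M'>p)\le1/2$ for $p\ge y$. By (F3),
$$\sum_{j>1}\mathbb E\,h(2\tilde r_j)=\int_y^\sigma\sum_{j>1}\Pr(2\tilde r_jv_j>p)\,dp\le2\,\mathbb E\min(\sigma,M')\le8d.$$
With (4), this gives $\mathbb E[\min(\sigma,M)\mid\mathcal E]\le8d+16d+8d=32d$. □

### 4.3 Construction of the Scheme for Contested Signals

The quantity $N(s)$ treats a price above 1 as harmless, although the leader may reject it. To earn actual revenue, we lower the price in geometric steps. Given $r$, $\sigma\ge1/H$ and $t\in[0,1]^{n-1}$, define the *rungs* $s^0,s^1,\dots$ by
$$s_1^m=\min(r_1,2^m\sigma),\qquad s_j^m=\max(r_j,2^{-m}t_j)\quad(j>1).$$
Moving both kinds of signal makes every bidder's repair cost decay geometrically in $m$. The next lemma is proved in Appendix B.3.

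**Lemma 4.6.** Given $(r,\sigma,t)$, one can select at most $L+1$ rungs such that, for every $F$ in the class,
$$r_1\,\mathbb E_v\min\big(1,\max_{j>1}t_jv_j/\sigma\big)\lesssim S(r)+\sum_{m\text{ selected}}R(r,s^m).$$

**Lemma 4.7.** There is a calibrated scheme $\pi_0$ such that, for every $F$ in the class and every calibrated $\pi$,
$$\mathbb E_\pi[r_1N(s);\,s\text{ contested}]\lesssim\mathrm{Full}+L\cdot\mathrm{Rev}_F(\pi_0).$$

**Proof.** Let $\Gamma$ be the supremum, over calibrated schemes, of the click mass of the contested event. It does not depend on $F$, and we may assume $\Gamma>0$. Put $w_\ell=2^{-\ell}\Gamma$ and $\theta_\ell=\theta(w_\ell)$.

**Step 1: Only $L$ scales matter.** Order the contested outcomes of $\pi$ by decreasing $N$. Their total click mass is at most $2w_1$. By Lemma 4.5, $N\le64\theta_\ell$ after the first $2w_\ell$ of click mass. As $N\le1$,
$$\mathbb E_\pi[r_1N;\,\text{contested}]\le2w_L+128\sum_{\ell=2}^Lw_\ell\theta_\ell .$$
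Every contested $s$ has $N(s)\ge1/(2D)\ge2^{-L}$, and some scheme has contested click mass above $2w_2$. Lemma 4.5 then forces $64\theta_2\ge2^{-L}$, that is, $w_L\le256\,w_2\theta_2$. Therefore
$$\mathbb E_\pi[r_1N;\,\text{contested}]\lesssim\sum_{\ell=2}^Lw_\ell\theta_\ell. \tag{5}$$

**Step 2: The plan.** For $2\le\ell\le L$, let $\mathcal B_\ell$ be the top event of $r_1$ with click mass $w_\ell$, minus the top event with click mass $w_{\ell+1}$. These blocks are disjoint, and $\mathcal B_\ell$ has click mass $w_\ell/2$.

On $\mathcal B_\ell$, take the $\sigma$ and $t$ associated with $w_\ell$, drawing $t$ independently. Place a full copy of the probability mass on each rung selected by Lemma 4.6. This plan has load $L+1$. By that lemma, the right side of (5) is at most a constant times the sum of $\mathrm{Full}$ and the plan's revenue.

**Step 3: The cost.** Fix $\ell$, with its parameters $z,\sigma,c$, and fix a rung index $m$. Note that $\Pr(\mathcal B_\ell)\le z$. There are three kinds of untruthful signal to repair.

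- *The leader receives $y=2^m\sigma<r_1$.* The integral of $r_1-y$ over this part of the plan is at most $w_\ell$. Also $\mathbb E(y-r_1)^+\ge2^mw_\ell$. Sending $y$ on at most a $2^{-m}$ fraction of $\{r_1<y\}$ restores calibration.
- *Rival $j=J$ receives $y=2^{-m}c>r_j$.* The integral of $y-r_j$ is at most $yz\Pr(J=j)\le2^{-m}\mathbb E(r_j-y)^+$. It suffices to send $y$ on at most a $2^{-m}$ fraction of $\{r_j>y\}$.
- *Rival $j$ has $\tilde r_j=u$ and receives $y=2^{-m-1}u>r_j$.* The integral of $y-r_j$ is at most $yz\Pr(\tilde r_j=u)\le y\Pr(r_j=u)$. It suffices to send $y$ on a fraction at most $y/(u-y)\le2^{-m}$ of $\{r_j=u\}$. These events are disjoint for different $u$.

Summing over $m$ and $\ell$, the cost is at most $4L$. Lemma 4.2 gives $\pi_0$. □

### 4.4 Proof of Theorem 4.1

Set $\kappa=0$ if $H\le8\Delta$. Combining (3) with Lemmas 4.3, 4.4 and 4.7 gives
$$\mathrm{OPT}_F\lesssim\mathrm{Full}+\mathrm{Rev}_F(\pi_{\rm pair})+L\cdot\mathrm{Rev}_F(\pi_0)+\sum_{b=1}^\kappa\mathrm{Rev}_F(\pi_b).$$
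Mix these schemes with probabilities proportional to their coefficients. The mixture is calibrated, does not depend on $F$, and loses a factor $O(L+\kappa)$.

Now $L=O(\min\{\log H,\log\Delta\})$. If $\kappa>0$ then $\Delta<H$, so the bounds on $\kappa$ in Lemma 4.4 are also $O(\log H)$. Both claims follow. □

## 5 Prior-Free Schemes in Symmetric Environments

Both examples in Section 3 have one dominant bidder. In a symmetric environment the gap is constant, and a simple scheme attains this.

The scheme *pools the top two*. It finds the two bidders with the highest CTRs, breaking ties uniformly at random, and sends both the average of their CTRs. Everyone else receives a truthful signal. Bergemann et al. [2] also treat two bidders specially and reveal the other CTRs, using different signals for the pair.

**Theorem 5.1.** In a symmetric environment with any number of bidders, pooling the top two is calibrated. For every regular $F$ it earns at least $\frac14\mathbb E\,\mathrm{Mye}(r)\ge\frac14\mathrm{OPT}_F$. For two bidders, $\frac14$ improves to $\frac12$.

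**Proof.** Condition on $s$ and on the unordered pooled pair. By symmetry, the conditional law of $r$ is invariant under swapping the pair. Hence $\mathbb E[r\mid s]=s$, and the scheme is calibrated. Since $R(r,s)$ is linear in $r$, the revenue is $\mathbb E\,S(s)$.

Let $m$ be the pooled signal. The vector $r$ exceeds $s$ in at most one coordinate, and by at most $m$. Lemma 2.2 gives
$$\mathrm{Mye}(r)\le\mathrm{Mye}(s)+mR^*\le4S(s).$$
For two bidders, $\mathrm{Mye}(r)\le2mR^*\le2S(s)$. □

**Proposition 5.2.** For each integer $K\ge1$ there is a symmetric two-bidder environment with $H=2\cdot8^K$ whose prior-free gap, for the class of all bounded value distributions with a density, is at least $K/96$.

**Proof.** Let $A=2^K$, $\delta=1/A$ and $\varepsilon=A^{-3}/2$. The CTR vector is $(1,1)$ with probability $\varepsilon$ and $(\varepsilon,\varepsilon)$ otherwise. For the $K$ values $\alpha\in\{2A^2,4A^2,\dots,A^3\}$, a bidder's value is *high* (uniform on $[\alpha,2\alpha]$) with probability $\delta$ and *low* (uniform on $[0,1]$) otherwise.

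Since $\mathbb E\,r_1\le2\varepsilon\le1/\alpha$, pooling lets the seller send $(1/\alpha,1)$ in state $(1,1)$. When $v_1$ is high and $v_2$ is low, bidder 1 wins and pays $\alpha/2$ on average. So $\mathrm{OPT}_\alpha\ge\varepsilon\delta\alpha/4$.

Now consider a bidder whose opponent's signal is $x$ times her own. Split according to whether she is low, both are high, or only she is high. Her expected payment, divided by her CTR, is at most
$$1+2\delta^2\alpha+\delta\,\mathbb E\big[xU\,\mathbf 1\{xU\le2\alpha\}\big],$$
where $U$ is uniform on $[0,1]$. Dividing by $\delta\alpha$ and summing over $\alpha$ gives at most $1+1+4=6$.

Every scheme therefore has $\sum_\alpha\mathrm{Rev}_\alpha/(\delta\alpha)\le24\varepsilon$. So some $\alpha$ has $\mathrm{Rev}_\alpha\le(96/K)\,\mathrm{OPT}_\alpha$. □

## 6 Conclusions and Open Problems

For i.i.d. MHR or regular values, we have determined up to constants the worst-case revenue lost by a calibrated click-through auction that ignores the value distribution. The loss is bounded in symmetric environments, and also for a fixed number of MHR bidders. In general it is unbounded.

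Three questions remain. We have not optimized constants, and the best constant in symmetric environments is unknown. It is also unknown whether the bounds of Theorem 4.1 can be attained by a scheme as simple as that of Theorem 5.1. Finally, our upper bounds do not cover non-identical value distributions.

## A Missing Proof in Section 2

**Proof of Lemma 2.2.** Say $s_1=s_2=m$. Then $S(s)\ge m\,\mathbb E\min(v_1,v_2)\ge mR^*$.

Let $i$ be the winner. Each bidder's price is at least $v_1$ or at least $v_2$, so it never lies below the support. Hence $S(s)=\mathbb E[s_i\varphi(v_i)]$. Since $\varphi^+(v)\le v$, every loser's term $s_j\varphi^+(v_j)$ is at most the second-highest score. Thus
$$\mathrm{Mye}(s)\le S(s)+\mathbb E[s_i\varphi^+(v_i)]=2S(s)+\mathbb E[s_i\varphi^-(v_i)].$$
We have $s_i\le m$ and $v_i\ge v_1$, and $\varphi^-$ is nonincreasing. The last term is therefore at most $m\,\mathbb E\varphi^-(v_1)$. This is at most $mR^*\le S(s)$, because $\mathbb E\varphi\ge0$. □

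## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.3

Consider each ordered pair $(r,r')$ of CTR vectors with $i(r)\ne i(r')$ and $X(r)\le X(r')$. Write $i=i(r)$ and $j=i(r')$. The plan puts mass $\lambda(r)\lambda(r')X(r')/W$ on state $r$, with $s_j=\max(r_j,X(r)/2)$ and all other signals truthful. Summing over $r'$ shows that the load is at most 1.

If $s_j$ is untruthful, repair it by also sending $X(r)/2$ to bidder $j$ in state $r'$, where her CTR is $X(r')$. The mass needed is at most
$$\frac{\lambda(r)\lambda(r')X(r')}W\cdot\frac{X(r)/2}{X(r')-X(r)/2}\le\frac{\lambda(r)\lambda(r')X(r)}W.$$
Summing over $r$ shows that the cost is at most 1.

When $v_j<v_i$, bidder $j$ loses. The winner's signal is then truthful, so the revenue is at least $s_jv_j\ge X(r)v_j/2$. Also
$$\mathbb E[v_j;\,v_j<v_i]=\tfrac12\mathbb E\min(v_i,v_j)\ge R^*/2\ge1/4.$$
Each unit of mass thus earns at least $X(r)/8$. Every pair of states with different top bidders is used in at least one order, so the plan earns at least
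$$\frac1{16W}\sum_iW_i(W-W_i)\ge\frac{W-W_1}{16}.$$
Now apply Lemma 4.2. □

### B.2 Proof of Lemma 4.4

Fix an uncontested $s$. Write $x_j=s_j/s_1\in[1/H,1/(8\Delta))$ for each rival, and $P=\max_jx_jv_j$.

**Step 1: The leader pays a constant fraction of $r_1N(s)$.** Let $\Sigma=\sum_j\Pr(x_jv_j>1/8)$. By (F2), $\Sigma\le1$, so (F3) gives $\Pr(P>1/8)\ge\Sigma/2$. By (F1), $\bar F(8p)\le\bar F(p)/4$ for $p\ge1$, so $\Pr(P>1)\le\Sigma/4$. Hence
$$\Pr(P>1)\le\Pr(1/8<P\le1)\le8\,\mathbb E[P;\,P\le1],$$
and therefore
$$N(s)\le9\,\mathbb E[P;\,P\le1]\le18\,\mathbb E\,\psi(P). \tag{6}$$

**Step 2: A few features describe $N(s)$.** We find nonnegative functions $\chi_1,\dots,\chi_\kappa$ of $s$ that do not depend on $F$, and coefficients $\beta_b\ge0$ that do not depend on $s$, such that
$$\max_b\beta_b\chi_b(s)\lesssim N(s)\lesssim\sum_b\beta_b\chi_b(s). \tag{7}$$
Let $\Psi(y)=\int_\Delta^y\bar F(p)\,dp$. Splitting each value at $\Delta$ gives
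$$N(s)\le\mathbb E\max_jx_j\min(v_j,\Delta)+\sum_jx_j\Psi(1/x_j).$$
We call the two terms the *body* and the *tail*.

*The body.* Let $x_{(k)}$ be the $k$-th largest ratio, and let $Z(k)$ be the expected maximum of $k$ independent copies of $\min(v,\Delta)$. Since $x_{(k)}\Delta\le1$, we have $Z(k)x_{(k)}\le N(s)$. We use the features $x_{(k)}$, with coefficients $Z(k)$, for the following values of $k<n$.

In the regular case take $k=1,2,4,8,\dots$. The rivals ranked in $[k,2k)$ contribute at most $Z(k)x_{(k)}$ to the body.

In the MHR case take $k=1,2,4,16,256,\dots$. The top rival contributes $Z(1)x_{(1)}$. For $k\ge2$, those ranked in $[k,k^2)$ contribute at most $Z(k^2)x_{(k)}$. Write $\min(v,\Delta)=G(E)$, where $E$ is a standard exponential and $G$ is concave, nondecreasing and nonnegative. Jensen's inequality gives
$$Z(k^2)\le G(1+2\ln k)\le4G(\ln k)\le8Z(k).$$
The last step holds because the maximum of $k$ exponentials exceeds $\ln k$ with probability at least $1/2$.

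*The tail.* In the MHR case the tail is at most $x_{(1)}\,n\int_\Delta^\infty2^{-p}dp\le2Z(1)x_{(1)}$, so no further feature is needed.

In the regular case, the tail equals
$$\int_0^1\sum_{j:\,x_j\Delta\le y}\Pr(x_jv_j>y)\,dy.$$
The inner sum is at most 1 by (F2), so the tail is at most $2N(s)$ by (F3).

Put $p_m=2^{2^m}\Delta$. Multiplication by $p_m/\Delta$ maps $[\Delta,p_m]$ onto $[p_m,p_{m+1}]$. Since $\Psi(y)=\int_\Delta^y\psi(p)\,dp/p$, (F1) gives $\Psi(p_{m+1})\le3\Psi(p_m)$. For $0\le m\le\log\log H$, add the feature
$$\sum_jx_j\,\mathbf 1\{p_m\le1/x_j<p_{m+1}\}$$
with coefficient $\Psi(p_m)$. The tail lies between the weighted sum of these features and three times that sum. This proves (7) with the stated $\kappa$.

**Step 3: The schemes.** Let $\pi_b$ attain at least half the supremum of $\mathbb E[r_1\chi_b(s);\,s\text{ uncontested}]$ over calibrated schemes. It does not depend on $F$. With all expectations restricted to uncontested $s$, (7) and (6) give
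$$\mathbb E_\pi[r_1N]\lesssim\sum_b\beta_b\,\mathbb E_{\pi_b}[r_1\chi_b]\lesssim\sum_b\mathbb E_{\pi_b}[r_1N]\lesssim\sum_b\mathrm{Rev}_F(\pi_b).\qquad\Box$$

### B.3 Proof of Lemma 4.6

If some rival has $r_j\ge r_1$, then $S(r)\ge r_1R^*\ge r_1/2$, and no rung is needed. Otherwise $x(s^m)\le1$ for large $m$, because eventually $s^m=r$. Let $a$ be the first index with $x(s^a)\le1$, put $x=x(s^a)$, and select the rungs $a,\dots,a+L$.

Write $P_m=P(s^m)$. Each ratio $s_j^m/s_1^m$ is nonincreasing in $m$ and drops by a factor of at most 4 per step. If $a=0$, the expectation in the lemma is at most $N(s^a)$. If $a>0$, then $x>1/4$ and $N(s^a)\ge1/8$. In both cases it suffices to bound $r_1N(s^a)$.

Considering the first selected rung with $P_m\le1$ shows that, for all values,
$$\min(1,P_a)\le4\sum_{m=a}^{a+L}P_m\mathbf 1\{P_m\le1\}+\mathbf 1\{P_{a+L}>1\}. \tag{8}$$

Let $u=\Pr(\max_{j>1}r_jv_j>r_1)$. We claim that
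$$\Pr(P_{a+L}>1)\le u+N(s^a)/2.$$
If $D=H$, then $s^{a+L}=r$ and the claim is immediate. Otherwise $2^L\ge16\Delta$. On the last rung, rival $j$'s ratio is $r_j/r_1$ if her signal and the leader's are both truthful, and is at most $2^{-L}x$ if not. By (F2), some value exceeds $2^L/x$ with probability at most $\Delta x2^{-L}\le x/16\le N(s^a)/2$. This proves the claim.

Since $v_1\ge1$ with probability $1/2$, we have $S(r)\ge r_1u/2$. By (F1), $R(r,s^m)\ge\frac{r_1}2\mathbb E[P_m;\,P_m\le1]$. Taking expectations in (8) and multiplying by $r_1$ gives
$$\tfrac12\,r_1N(s^a)\le8\sum_{m=a}^{a+L}R(r,s^m)+2S(r).\qquad\Box$$
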